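\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On disjunction convex hulls by semidefinite lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disjunction of $n+1$ polytopes in $\R^d$ can be modeled by big-M lifting,
with $d$ continuous variables and a relaxation that may be weak, or by the
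formulation of Balas, with $(n+1)d$ continuous variables and an exact
relaxation. We show that semidefinite constraints open up a middle ground.
(i)~If each polytope has at most $f$ vertices, then for every $k\geq1$, lifting
a single matrix inequality gives a formulation with at most $d^{2k}$ continuous
variables, \emph{however large $n$ is}, whose relaxation is within a factor
$f^{1/(4k)}$ of the convex hull of the union.
(ii)~For simplices and every fixed $k$, the exponent $1/(4k)$ is optimal among
all semidefinite formulations of size $\exp(d^{o(1)})$ with that many
continuous variables.
(iii)~Linear formulations have no such middle ground. When $n$ and the size are
$\exp(d^{o(1)})$, giving up any constant fraction of the variables of Balas can
cost a factor $d^{1/2-o(1)}$, and a factor $3\sqrt d$ needs no auxiliary
variables at all.
\end{abstract}

\section*{Introduction}

A modeler who needs $x\in\R^d$ to lie in one of the polytopes
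$\Po_0,\ldots,\Po_n$ has two classical options. The big-M method adds only
binary indicator variables. The formulation of Balas \cite{Balas} also adds a
copy of $x$ for each polytope, and in return its relaxation gives the convex
hull. Qu and Lee \cite{QL24} investigated when the first option, with optimal
coefficients, is as strong as the second. It is for $d\leq 2$. But they found
that the convex hull has exponentially many facets already for a simplex and
its reflection. This leaves a basic quantitative question: how much of the
strength of the convex hull can a compact formulation keep, if it does not copy
the variables?

A simple example suggests where to look. Let
$\Po_i:=\{B_i\lambda : \|\lambda\|_1\leq1\}$ be cross polytopes, where the $B_i$
are arbitrary invertible matrices. Every $x\in\Po_i$ satisfies
$xx^\top\preceq B_iB_i^\top$. The left-hand side does not depend on $i$, so we
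can lift this inequality as we would lift a linear one. With indicator variables
$z_i\geq0$ that sum to one, we get the convex constraint
\begin{equation}\label{eq:example}
\textstyle xx^\top\preceq\sum_{i=0}^n z_i\,B_iB_i^\top .
\end{equation}
For every objective vector $c$, it implies
\[
|c^\top x|\leq\max_i\|B_i^\top c\|_2\leq\sqrt d\,\max_i\|B_i^\top c\|_\infty\,,
\]
and the last maximum is the true optimal value over the union. So one matrix
inequality, with no copies, loses a factor of at most $\sqrt d$, for every $n$.

The loss is the square root of the number of columns of a \emph{single} $B_i$.
The ambient dimension plays no other role. We can therefore apply
\eqref{eq:example} to the vector of monomials of degree $2k$ in $x$, and suffer
the same loss for $(c^\top x)^{2k}$. For $c^\top x$ itself, we then lose only
the $2k$-th root. Our goal is to make this precise and to prove that, for
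simplices, no other formulation does essentially better.

\medskip
\noindent{\bf Our main contributions and organization}:
In \S\ref{sec:def}, we define formulations and their gap, and we discuss
earlier work.
In \S\ref{sec:upper}, we give a semidefinite formulation with at most $d^{2k}$
continuous variables and gap at most $f^{1/(4k)}$, for any number of polytopes
with at most $f$ vertices each (Theorem~\ref{thm:upper}).
In \S\ref{sec:general}, we develop tools that apply to all semidefinite
formulations (Lemmas~\ref{lem:cert}--\ref{lem:uni}).
In \S\ref{sec:lower}, we use them to prove a matching lower bound, for explicit
$0/1$ simplices (Theorem~\ref{thm:lower}).
In \S\ref{sec:linear}, we show that a compact linear formulation needs almost
all of the variables of Balas to improve substantially on the gap $\sqrt d$
(Theorem~\ref{thm:linear}).
\S\ref{sec:outlook} lists what remains open.

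The table gives the best worst-case gap at polynomial size, for fixed $k$, with
$d+1$ a power of two and $n+1=(d+1)^{2k+1}$ simplices. Each entry is both an
upper and a lower bound, up to a factor $O(\log^2 d)$.
\begin{center}
\begin{tabular}{l|c|c}
continuous variables & linear & semidefinite\\ \hline
$d$ (as in big-M) & $d^{1/2}$ & $d^{1/2}$\\
$d^{2k}$ & $d^{1/2}$ & $d^{1/(4k)}$\\
$(n+1)d$ (as in Balas) & $1$ & $1$
\end{tabular}
\end{center}

\medskip
\noindent{\bf Standard terminology concerning matrices and Gaussians.}
We write $[d]:=\{1,\ldots,d\}$. The letter $C$ denotes positive absolute
constants, which may differ between occurrences. The norm $\|\cdot\|$ is
Euclidean for vectors and Frobenius for matrices, and
$\langle\cdot,\cdot\rangle$ is the associated inner product. We abbreviate
``positive semidefinite'' to ``psd''.

Throughout, $g$ is a standard Gaussian vector in $\R^d$; see
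\cite[Chapter 11]{ODonnell} for background. The \emph{noise operators} are
$T_tF(g):=\E_{g'}F(e^{-t}g+\sqrt{1-e^{-2t}}\,g')$, where $g'$ is an independent
copy of $g$. They form a self-adjoint semigroup, and $T_t$ multiplies the
degree-$p$ Hermite component $F^{(p)}$ of $F$ by $e^{-pt}$. If $F$ is bounded
and $t>0$, then $T_tF$ is smooth with bounded derivatives. Let $H_p$ be the
monic Hermite polynomial of degree $p$, so that $\E H_p(g_1)^2=p!$. For
$\alpha\in[d]^r$, let
$\partial_\alpha:=\partial_{\alpha_1}\cdots\partial_{\alpha_r}$, and let
$\partial_v$ be the derivative in the direction $v$. For a unit vector $v$ and a
smooth bounded $F$ with bounded derivatives,
\begin{align}
\E\bigl[H_p(v^\top g)F(g)\bigr]&=\E\,\partial_v^pF(g),\label{eq:ibp}\\
\textstyle\sum_{\alpha\in[d]^r}\E\|\partial_\alpha F\|^2
&=\textstyle\sum_{p}p(p-1)\cdots(p-r+1)\,\E\|F^{(p)}\|^2.\label{eq:sobolev}
\end{align}

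\section{Definitions}\label{sec:def}

\subsection{Model and notation}
We use the model of \cite{QL24}. Let $n\geq1$ and $N_0:=\{0,1,\ldots,n\}$. For
$i\in N_0$, let $\Po_i\subset\R^d$ be a full-dimensional polytope with vertex
set $\mathcal X_i$. Because \cite{QL24} settles $d\leq2$, we assume that
$d\geq3$. There are binary variables $z_1,\ldots,z_n$, and $z_0$ abbreviates
$1-\sum_{i=1}^nz_i$. The choice of $\Po_i$ is encoded by $z=\mathbf e_i$, where
$\mathbf e_0:=0$ and $\mathbf e_1,\ldots,\mathbf e_n$ are the standard unit
vectors. Let
\[
\textstyle
\D:=\conv\bigcup_{i\in N_0}\bigl(\Po_i\times\{\mathbf e_i\}\bigr),\qquad
\K:=\conv\bigcup_{i\in N_0}\Po_i\,.
\]
So $\K$ is the projection of $\D$ to the $x$ variables.

\subsection{Formulations and their gap}
Consider a set
\[
\Q=\{(y,z)\in\R^{q}\times\R^n : \mathcal A(y,z)\succeq0\},
\]
where $\mathcal A$ is an affine map into the symmetric $m\times m$ matrices, and
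$x$ consists of the first $d$ coordinates of $y$. Linear equations may be added
at no charge. We call $\Q$ a \emph{(semidefinite) formulation} if its points
with $z\in\{0,1\}^n$ project exactly onto
$\bigcup_i(\Po_i\times\{\mathbf e_i\})$. It has \emph{size} $m$ and $q$
\emph{continuous variables}. It is \emph{linear} if $\mathcal A$ is diagonal,
and then $m$ is the number of inequalities.

The \emph{gap} of $\Q$ is the least $\rho\in[1,\infty]$ such that, for all
nonzero $c\in\R^d$,
\begin{equation}\label{eq:gap}
\sup_{\Q}c^\top x-\min_{\K}c^\top x\;\leq\;
\rho\,\Bigl(\max_{\K}c^\top x-\min_{\K}c^\top x\Bigr).
\end{equation}
The gap is invariant under invertible affine maps of $x$. It equals $1$ exactly
when $\Q$ projects onto $\K$, and in particular when $\Q$ projects onto $\D$.
The formulation of Balas is linear, with $q=(n+1)d$ and gap~$1$.

\subsection{Big-M lifting with matrix coefficients}
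If $\alpha$ is an outer facet normal of some $\Po_i$, then the \emph{full
optimal big-M lifting} of that facet \cite{QL24} can be written as
\begin{equation}\label{eq:bigM}
\alpha^\top x\leq\sum_{i\in N_0}z_i\max_{v\in\Po_i}\alpha^\top v .
\end{equation}
The \emph{big-M formulation} consists of all of these inequalities, together
with $z_i\geq0$ for $i\in N_0$. The same operation applies to matrix
inequalities. If $yy^\top\preceq S_i$ holds at the points that represent $\Po_i$,
for each $i$, then $yy^\top\preceq\sum_iz_iS_i$ is valid for the disjunction.
Here the matrices $S_i-S_0$ are the big-M coefficients. By the Schur complement,
the lifted inequality is the linear matrix inequality
\begin{equation}\label{eq:lifted}
\begin{bmatrix}1&y^\top\\ y&\sum_{i\in N_0}z_iS_i\end{bmatrix}\succeq0 .
\end{equation}

The search for formulations between big-M and Balas has a long history. Exact
descriptions without copies are known for structured families; see
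\cite{Vielma,QL24,QL26a,QL26b}. The P-split formulations of \cite{KMT}
interpolate between the two, but they still copy some variables for each
disjunct. The closest earlier lower bounds are due to Conforti, Di Summa and
Faenza \cite{CDF}. For two polytopes, they show that a polynomial-size linear
formulation can need $\Omega(d)$ auxiliary variables to be exact, and
$\Omega(d/\log d)$ to have constant gap. Their method compares numbers of faces.
A polytope with $\nu$ vertices in $\R^d$ has at most $\nu^d$ facets, so that
method cannot give a bound that grows linearly with $n$. We know of no earlier
compact formulation for arbitrary simplices that has gap $d^{1/2-\Omega(1)}$ and
a number of continuous variables that is polynomial in $d$ alone.

Several ingredients below come from elsewhere. Inequality \eqref{eq:example} is
a folklore description of the convex hull of concentric ellipsoids. Applying an
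ellipsoid to a tensor power is an idea of Barvinok \cite{Bar03,Bar14}; see also
\cite{BV}. For a general symmetric convex body, it gives a factor of order
$\sqrt{d/k}$. Our gain comes from using one ellipsoid for each polytope and
letting $z$ mix them. The Jensen inequality for moment relaxations is from
\cite{Lasserre}. Lemma~\ref{lem:cert} is the factorization theorem of
\cite{Yan,GPT}, with the number of variables tracked. Replacing one side of a
psd factorization by squares of low-degree functions is the method of Lee,
Raghavendra and Steurer \cite{LRS}, recently strengthened, using noise
operators, by Kothari and Lin \cite{KL}. Lemma~\ref{lem:peel} is a statement of
this kind. Those papers bound the size of a formulation. Our instances do have
small exact formulations, and we bound the number of continuous variables.
Finally, Gaussian objectives were used against linear formulations in
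\cite{Fawzi}, and counting discretized factorizations goes back to
\cite{Rothvoss}.

\section{A formulation without copies}\label{sec:upper}

Fix $k\geq1$, and let $\mu(x)$ be the vector of all monomials in $x$ of degree
at most $2k$. We take a vector $y$ indexed by these monomials. Its entry for the
constant monomial is fixed to $1$, and its entries of degree one are $x$. That
leaves $\binom{d+2k}{2k}-1$ variables, which is at most $d^{2k}$ because
$d\geq3$. Define a linear functional on polynomials of degree at most $2k$ by
$\Lambda_y(u^\top\mu):=u^\top y$. The condition
\begin{equation}\label{eq:moment}
\Lambda_y(p^2)\geq0\quad\text{for all polynomials $p$ of degree at most $k$}
\end{equation}
is a linear matrix inequality in $y$, of order $\binom{d+k}{k}$.

\begin{thm}\label{thm:upper}
Suppose that each $\Po_i$ has at most $f$ vertices, and let
$S_i:=\sum_{v\in\mathcal X_i}\mu(v)\mu(v)^\top$. Then the big-M formulation,
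together with \eqref{eq:lifted} and \eqref{eq:moment}, is a formulation with at
most $d^{2k}$ continuous variables and gap at most $f^{1/(4k)}$.
\end{thm}

\begin{proof}
The big-M inequalities exclude all points with binary $z$ outside of the
disjunction. Conversely, let $x=\sum_{v\in\mathcal X_i}\lambda_vv$ be a convex
combination. Take $z:=\mathbf e_i$ and $y:=\sum_v\lambda_v\mu(v)$. Then
$\Lambda_y(p^2)=\sum_v\lambda_vp(v)^2\geq0$, and
$yy^\top\preceq\sum_v\lambda_v\mu(v)\mu(v)^\top\preceq S_i$. So we have a
formulation.

Now let $(y,z)$ be any point of the relaxation, and let $c\in\R^d$. Consider the
affine function $\ell(v):=c^\top v-\min_{v'\in\K}c^\top v'$, and let
$w:=\max_\K\ell$, so that $0\leq\ell\leq w$ on $\K$. Evaluating
$yy^\top\preceq\sum_iz_iS_i$ at the coefficient vector of $\ell^{2k}$ gives
\[
\Lambda_y(\ell^{2k})^2\leq\sum_{i\in N_0}z_i\sum_{v\in\mathcal X_i}\ell(v)^{4k}
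\leq f\,w^{4k}.
\]
Let $t_0:=\Lambda_y(\ell)=\ell(x)$. By convexity, the univariate polynomial
$t^{2k}-t_0^{2k}-2kt_0^{2k-1}(t-t_0)$ is nonnegative. So it is a sum of squares
of polynomials of degree at most $k$. Substituting $\ell$ for $t$ and using
\eqref{eq:moment}, we get $\Lambda_y(\ell^{2k})\geq t_0^{2k}$. Therefore
$\ell(x)\leq f^{1/(4k)}w$, which is \eqref{eq:gap}.
\end{proof}

Taking $f=d+1$ and $k=\lceil\log(d+1)/(4\log(1+\varepsilon))\rceil$, we obtain
the following.

\begin{cor}\label{cor:eps}
For $0<\varepsilon\leq1$, every disjunction of simplices in $\R^d$ has a
formulation with gap at most $1+\varepsilon$ and
$d^{O(\varepsilon^{-1}\log d)}$ continuous variables, regardless of the number
of simplices.
\end{cor}

\begin{rem}
The orders of the two matrix inequalities are also independent of $n$, and their
coefficients are read directly from the vertices. Given fixed charges $\gamma_i$
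can be included. We apply the construction to the polytopes
$\Po_i\times\{\gamma_i\}\subset\R^{d+1}$, which have the same numbers of
vertices, and add the equation $x_{d+1}=\sum_i\gamma_iz_i$.
\end{rem}

\section{General results on certificates}\label{sec:general}

From here on, the $\Po_i$ are simplices. We list their vertices, simplex by
simplex, as $v_1,\ldots,v_\nu$, where $\nu:=(n+1)(d+1)$. A shared vertex is
listed once for each simplex that has it. Let $\|c\|_*:=\max_j|c^\top v_j|$.

We state three lemmas and then prove them. The first extracts dual certificates
from a formulation. The second writes a smoothed certificate in terms of squares
whose derivatives are bounded independently of $d$. The third says that a square
can imitate a linear function that changes sign only by using terms of high
order.

\begin{lem}\label{lem:cert}
Suppose that a formulation has size $m$, $q$ continuous variables, and finite
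gap $\rho$. Then there are psd matrices $F_1,\ldots,F_\nu$, of a common order at
most $m+1$, with the following properties.
\begin{itemize}
\item[(a)] $\frac1\nu\sum_jF_j=I$.
\item[(b)] There is an affine map $F$ with $F_j=F(y^j,\mathbf e_i)$, where
$\Po_i$ is the simplex of $v_j$, and $y^j\in\R^q$ has $x$-part $v_j$. In
particular, the differences $F_j-F_{j'}$, over all pairs $j,j'$ in a common
simplex, span a space of dimension at most $q$.
\item[(c)] There is a measurable psd-valued function $U(c,\beta)$, defined for
$\beta\geq2\rho\|c\|_*$, with $\langle F_j,U(c,\beta)\rangle=\beta-c^\top v_j$
for all $j$.
\item[(d)] If the formulation is linear, then the $F_j$ are diagonal.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:peel}
Let $W$ be a measurable psd-valued function on $\R^d$ with $\tr W\leq1$
everywhere, and let $L\geq1$ be an integer. Then
\[
T_1W=R+\sum_{l=0}^{L-1}T_{t_l}(\Psi_l^2),
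\]
where $t_l\geq0$, $0\preceq R\preceq4^{-L}I$, and each $\Psi_l$ is a smooth
bounded symmetric-matrix-valued function, with bounded derivatives, satisfying
\[
\textstyle\sum_{\alpha\in[d]^r}\E\|\partial_\alpha\Psi_l\|^2\leq(rL)^r
\quad\text{for all } r\geq1 .
\]
\end{lem}

\begin{lem}\label{lem:uni}
Let $\zeta_0,\ldots,\zeta_{2k}$ be vectors in a real Hilbert space. Suppose that
the absolute values of the coefficients of the polynomial
\[
\textstyle\sum_{r+s\leq2k}\langle\zeta_r,\zeta_s\rangle\,t^{r+s}-(1-4t)
\]
sum to at most $1$. Then $\|\zeta_r\|^2\geq1/(8k^2(2e)^{2k})$ for some $r$ with
$k<r\leq2k$.
\end{lem}

\begin{proof}[Proof {[of Lemma \ref{lem:cert}]}]
For each $j$, choose a point $(y^j,\mathbf e_i)\in\Q$ with $x$-part $v_j$, and
let $\mathcal M$ be the affine hull of these points. Append a constant
$1\times1$ block $[1]$ to $\mathcal A$. Let $\Sigma$ be the average of the psd
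matrices $\mathcal A(y^j,\mathbf e_i)$. Each of them vanishes on $\ker\Sigma$,
and hence so does $\mathcal A(y,z)$ for all $(y,z)\in\mathcal M$. Restrict to
the range of $\Sigma$, and let $F:=\Sigma^{-1/2}\mathcal A\,\Sigma^{-1/2}$. This
gives (a), (b) and (d). Moreover, a point of $\mathcal M$ lies in $\Q$ exactly
when $F\succeq0$ there.

By \eqref{eq:gap},
\[
\beta_0:=\sup_{\Q\cap\mathcal M}c^\top x
\leq\rho\max_\K c^\top x-(\rho-1)\min_\K c^\top x\leq2\rho\|c\|_* .
\]
By (a), this semidefinite program is strictly feasible, so its dual attains the
value $\beta_0$. That is, there is a psd $U$ with
$\langle F(y,z),U\rangle=\beta_0-c^\top x$ on $\mathcal M$. Adding
$\beta-\beta_0$ to the entry of $U$ for the appended block gives a psd solution
of the equations in (c). Let $U(c,\beta)$ be the psd solution of least norm. It
is a semialgebraic function of $(c,\beta)$, and so it is measurable.
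\end{proof}

\begin{proof}[Proof {[of Lemma \ref{lem:peel}]}]
We alternate between smoothing and subtracting a square. Let $W_0:=W$, and for
$l=0,\ldots,L-1$, let
\[
\Psi_l:=2^l\,T_{1/L}W_l\,,\qquad W_{l+1}:=T_{1/L}W_l-\Psi_l^2 .
\]
We have $0\preceq W_l\preceq4^{-l}I$ by induction. Indeed, $T_{1/L}$ is an
average, so it preserves these bounds, and $\lambda\mapsto\lambda-4^l\lambda^2$
maps $[0,4^{-l}]$ into $[0,4^{-l-1}]$. Unrolling
$T_{1/L}W_l=W_{l+1}+\Psi_l^2$ gives the decomposition, with $R:=W_L$ and
$t_l:=(L-1-l)/L$.

Next, $\E\tr W_{l+1}\leq\E\tr W_l\leq1$, and so
$4^l\,\E\|W_l\|^2\leq\E\tr W_l\leq1$. By \eqref{eq:sobolev},
\[
\sum_{\alpha\in[d]^r}\E\|\partial_\alpha\Psi_l\|^2
\leq\sum_pp^re^{-2p/L}\,4^l\,\E\|W_l^{(p)}\|^2
\leq\max_{p\geq0}p^re^{-2p/L}\leq(rL)^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof {[of Lemma \ref{lem:uni}]}]
Let $Z(t):=\sum_{s\leq k}\zeta_st^s$, $B:=\max_{|t|\leq1}\|Z(t)\|$, and
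$b:=\max_{k<r\leq2k}\|\zeta_r\|$. Lagrange interpolation at $k+1$ equally spaced
points of $[-1,1]$ gives
\[
\sum_{s\leq k}\|\zeta_s\|\leq B\sum_{i=0}^k\frac{2^k}{(2/k)^k\,i!\,(k-i)!}
=B\,\frac{(2k)^k}{k!}\leq(2e)^kB .
\]
We also have
\[
\|Z(t)\|^2=\sum_{r+s\leq2k}\langle\zeta_r,\zeta_s\rangle t^{r+s}
-2\sum_{r>k,\ r+s\leq2k}\langle\zeta_r,\zeta_s\rangle t^{r+s}.
\]
So, with $\Gamma:=2k(2e)^k$, the value $\|Z(t)\|^2$ is within $1+\Gamma bB$ of
$1-4t$ on $[-1,1]$. Nonnegativity at $t=1$ gives $\Gamma bB\geq2$. Maximizing
over $t$ gives $B^2\leq6+\Gamma bB\leq4\Gamma bB$, and so $B\leq4\Gamma b$.
Together, these give $4\Gamma^2b^2\geq2$, as required.
\end{proof}

\section{A regular simplex and its reflections}\label{sec:lower}

For simplices, Theorem~\ref{thm:upper} gives gap at most $(d+1)^{1/(4k)}$. We
now show that no other choice of auxiliary variables and constraints, of
reasonable size, improves the exponent.

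\begin{thm}\label{thm:lower}
Suppose that $k\geq1$, $d+1$ is a power of two, and $n+1\geq(d+1)^{2k+1}$. Then
there are $n+1$ explicit regular simplices, with vertices in $\{0,1\}^d$, for
which every semidefinite formulation of size $m$, with $q$ continuous variables
and gap $\rho$, satisfies
\begin{align*}
\text{\rm(i)}\quad&\rho\geq\frac{d^{1/(4k)}}{C\,(k\log d+\log m)^2}\,,
&&\text{if } q\leq d^{2k};\\
\text{\rm(ii)}\quad&\rho\geq\frac{d^{1/2}}{C\,(k\log d+\log m)^2}\,,
&&\text{if } q=d.
\end{align*}
\end{thm}

\begin{rem}
The constant $C$ does not depend on $k$. Taking $k$ to be a small multiple of
$\log d/\log\log d$, we see that constant gap at quasi-polynomial size requires
$d^{\Omega(\log d/\log\log d)}$ continuous variables. So, for fixed
$\varepsilon$, Corollary~\ref{cor:eps} is also close to optimal.
\end{rem}

Before giving the proof, we describe the simplices. We may assume that
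$n+1=(d+1)^{2k+1}$. For larger $n$ we repeat simplices, and fixing the extra
$z_i$ to zero turns a formulation of the larger family into one of the smaller
family, without increasing $m$, $q$ or $\rho$. By affine invariance, we may use
the cube $\{\pm1/\sqrt d\}^d$.

We use the dual BCH code, as in \cite{ABI}. Let $\mathbb F$ be the field with
$d+1$ elements, with trace $\Tr:\mathbb F\to\{0,1\}$. Index the coordinates by
the nonzero $\omega\in\mathbb F$. The vertices $v_j$ are the
$\nu=(d+1)^{2k+2}$ unit vectors
\[
\frac1{\sqrt d}\Bigl((-1)^{\Tr(b_1\omega+b_2\omega^3+\cdots+b_{2k+2}\,\omega^{4k+3})}\Bigr)_{\omega\neq0}\,,
\qquad b\in\mathbb F^{2k+2}.
\]
A simplex is obtained by fixing $b_2,\ldots,b_{2k+2}$ and letting $b_1$ vary. So
all of the simplices arise from one of them by reflections in coordinate
hyperplanes. We need two properties.
\begin{itemize}
\item[(R)] Distinct vertices of a simplex have inner product $-1/d$. So each
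simplex is regular and centered at the origin, and the average of $vv^\top$ over
its vertices is $I/d$.
\item[(I)] For uniformly random $j\in[\nu]$, any $4k+4$ or fewer coordinates of
$\sqrt d\,v_j$ are independent uniform signs.
\end{itemize}
Property (R) holds because $\sum_{\omega\neq0}(-1)^{\Tr(b\omega)}=-1$ for
$b\neq0$. For (I), let $\Omega$ be a nonempty set of at most $4k+4$ coordinates.
The product of the signs in $\Omega$ has mean zero, unless
$\sum_{\omega\in\Omega}\omega^p=0$ for all odd $p\leq4k+3$. In that case,
squaring gives the same equation for all $1\leq p\leq4k+4$, which contradicts
the nonsingularity of a Vandermonde matrix.

The proof compares two estimates of a certificate. For \emph{every} vertex, it
must have a substantial derivative of order above $k$ in the direction of that
vertex (Claim~1 and Lemma~\ref{lem:uni}). With few continuous variables, there
is \emph{some} vertex for which these derivatives are small (Claim~2).

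\begin{proof}[Proof {[of Theorem \ref{thm:lower}]}]
We may assume that $\rho$ is finite. Take $F_j$ and $U$ from
Lemma~\ref{lem:cert}, and set
\[
\tau:=\sqrt{12\log\nu},\qquad\beta:=2\rho\tau,\qquad a:=4e\beta,\qquad
L:=\lceil\log_4(\nu^2(m+1))\rceil .
\]
Then $k\leq L\leq C(k\log d+\log m)$ and $\tau\leq C\sqrt L$, so
\begin{equation}\label{eq:rhoa}
\rho\geq a/(C\sqrt L).
\end{equation}
If $a>d$, both statements follow from \eqref{eq:rhoa}. So we assume that
$a\leq d$.

Let $W(g):=U(g,\beta)/\beta$ if $\|g\|_*\leq\tau$, and let $W(g):=0$ otherwise.
The second case has probability at most $2\nu e^{-\tau^2/2}\leq\nu^{-4}$. In the
first case,
\begin{equation}\label{eq:slack}
\langle F_j,W(g)\rangle=1-v_j^\top g/\beta .
\end{equation}
Averaging \eqref{eq:slack} over $j$, and using (R) and
Lemma~\ref{lem:cert}(a), shows that $\tr W\leq1$. So we can take $\Psi_l$, $t_l$
and $R$ from Lemma~\ref{lem:peel}. For $j\in[\nu]$ and $r\geq0$, define
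\[
\xi_{j,r}:=\Bigl(\frac{e^{-rt_l}}{r!}\,F_j^{1/2}\,\partial_{v_j}^r\Psi_l\Bigr)_{l=0}^{L-1}.
\]
These are vectors in the Hilbert space of $L$-tuples of matrix-valued functions,
with inner product $\sum_l\E\langle\cdot,\cdot\rangle$.

\smallskip
\noindent\underline{Claim 1}: For every $j$, the vectors
$\zeta_r:=a^r\xi_{j,r}$ satisfy the hypothesis of Lemma~\ref{lem:uni}.

\begin{proof}[Proof {[of Claim 1]}]
We have $\langle F_j,\Psi_l^2\rangle=\|F_j^{1/2}\Psi_l\|^2$. The Leibniz rule,
\eqref{eq:ibp}, and the self-adjointness of $T_t$ give
\begin{align*}
p!\sum_{r+s=p}\langle\xi_{j,r},\xi_{j,s}\rangle
&=\sum_le^{-pt_l}\,\E\,\partial_{v_j}^p\langle F_j,\Psi_l^2\rangle
=\E\bigl[H_p(v_j^\top g)\,\langle F_j,T_1W-R\rangle\bigr]\\
&=e^{-p}\,\E\bigl[H_p(v_j^\top g)\langle F_j,W\rangle\bigr]
-\E\bigl[H_p(v_j^\top g)\langle F_j,R\rangle\bigr].
\end{align*}
If \eqref{eq:slack} held for all $g$, and $R$ were zero, then the right-hand
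side would be $1$ for $p=0$, $-1/(e\beta)=-4/a$ for $p=1$, and $0$ for $p\geq2$.

We bound the two errors. By H\"older's inequality with exponents $2,4,4$, the
event $\|g\|_*>\tau$ changes the value by at most $3\sqrt{p!}/\nu$. Also
$F_j\preceq\nu I$, so $0\leq\langle F_j,R\rangle\leq4^{-L}\nu(m+1)\leq1/\nu$,
and $R$ changes the value by at most $\sqrt{p!}/\nu$. Hence the sum of absolute
values in Lemma~\ref{lem:uni} is at most
\[
\frac4\nu\sum_{p=0}^{2k}a^p\leq\frac{4(d+1)^{2k}}{(d+1)^{2k+2}}\leq1 .\qedhere
\]
\end{proof}

We now turn to (i). Let $h:=k+1$. We collect the derivatives of orders
$h,\ldots,2k$ in a Gram matrix $X_j$, with rows and columns indexed by
$\alpha,\alpha'\in[d]^h$:
\[
X_j(\alpha,\alpha'):=\sum_{r=h}^{2k}\frac1{kL(rL)^r}\sum_{l=0}^{L-1}\,
\sum_{\gamma\in[d]^{r-h}}
\E\bigl\langle F_j^{1/2}\partial_\alpha\partial_\gamma\Psi_l\,,\,
F_j^{1/2}\partial_{\alpha'}\partial_\gamma\Psi_l\bigr\rangle .
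\]
The matrix $X_j$ is psd, and it is the image of $F_j$ under a linear map that
does not depend on $j$. By Lemmas \ref{lem:cert}(a) and~\ref{lem:peel}, the
average of $\tr X_j$ is at most $1$. Let $w_j:=v_j^{\otimes h}$ and
$\theta_j:=w_j^\top X_jw_j$. Applying the Cauchy--Schwarz inequality to the sum
over $\gamma$ in
$\partial_{v_j}^r=\sum_\gamma(v_j^{\otimes(r-h)})_\gamma\,\partial_{v_j}^h\partial_\gamma$,
and using $r^r\leq(r!)^2$, we get
\begin{equation}\label{eq:xi}
\|\xi_{j,r}\|^2\leq\frac{kL(rL)^r}{(r!)^2}\,\theta_j\leq kL^{r+1}\theta_j\,,
\quad\text{for } k<r\leq2k .
\end{equation}

\smallskip
\noindent\underline{Claim 2}: If $q\leq d^{2k}$, then $\theta_j\leq(Ck)^h/d$ for
some $j$.

\begin{proof}[Proof {[of Claim 2]}]
Let $w_j^\circ$ be $w_j$ with the entries set to zero at all $\alpha$ that have
a repeated index. Then $\|w_j-w_j^\circ\|^2\leq\binom h2/d$. For a symmetric
matrix $X$, define a function on $[\nu]$ by
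$\varphi_X(j):=(w_j^\circ)^\top Xw_j^\circ$. Let $\bar X_j$ be the average of
$X_{j'}$ over the vertices $j'$ of the simplex of $j$. Because $X_j$ is psd,
\begin{equation}\label{eq:split}
\theta_j\leq2\varphi_{\bar X_j}(j)+2\varphi_{X_j-\bar X_j}(j)+\frac{h^2}d\tr X_j\,.
\end{equation}
The first term is the contribution of the binary variables, and the second is
that of the continuous variables.

For the first term, (R) shows that the Gram matrix of the $w_j$ of one simplex
has largest eigenvalue at most $1+d\cdot d^{-h}\leq2$. The same holds for their
orthogonal projections $w_j^\circ$. As $\bar X_j$ is constant on the simplex,
the sum of $\varphi_{\bar X_j}(j)$ over the simplex is at most $2\tr\bar X_j$.
So the average of $\varphi_{\bar X_j}(j)$ over all $j$ is at most $2/d$.

For the second term, let $\|\cdot\|_{L^2}$ refer to the uniform distribution on
$[\nu]$. If $X$ is psd, then $\varphi_X$ is a sum of squares of multilinear
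polynomials $P$ of degree $h$ in the signs $\sqrt d\,v_j$. Bonami's inequality
\cite[Chapter 9]{ODonnell} states that $\E P^4\leq9^h(\E P^2)^2$ for independent
uniform signs. By (I), it holds for our signs too, because $4h=4k+4$. Also by
(I), the average of $w_j^\circ(w_j^\circ)^\top$ is block diagonal, with nonzero
blocks of order $h!$ that have all entries equal to $d^{-h}$. With the triangle
inequality, these facts give
\begin{equation}\label{eq:bonami}
\|\varphi_X\|_{L^2}\leq\frac{3^h}{\nu}\sum_j\varphi_X(j)\leq3^hh!\,d^{-h}\tr X,
\quad\text{for psd } X.
\end{equation}
By Lemma~\ref{lem:cert}(b), the functions $\varphi_{X_j-\bar X_j}$ all lie in
one space of dimension at most $q$. Let $\chi_1,\chi_2,\ldots$ be an orthonormal
basis of this space, and let $\kappa_j:=\sum_s\chi_s(j)^2$. The average of
$\kappa_j$ is at most $q$. By the Cauchy--Schwarz inequality and
\eqref{eq:bonami},
\[
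|\varphi_{X_j-\bar X_j}(j)|\leq\sqrt{\kappa_j}\,\|\varphi_{X_j-\bar X_j}\|_{L^2}
\leq\sqrt{\kappa_j}\;3^hh!\,d^{-h}\,(\tr X_j+\tr\bar X_j).
\]

By Markov's inequality, each of the conditions
\[
\varphi_{\bar X_j}(j)\leq8/d,\qquad\kappa_j\leq4q,\qquad\tr X_j+\tr\bar X_j\leq8
\]
fails for at most a quarter of the $j$. Choose a $j$ that satisfies all three.
Because $\sqrt q\leq d^{h-1}$, \eqref{eq:split} gives
$\theta_j\leq(16+32\cdot3^hh!+8h^2)/d\leq(Ck)^h/d$.
\end{proof}

Take $j$ from Claim 2. By Claim 1, Lemma~\ref{lem:uni} and \eqref{eq:xi}, there
is an $r$ with $h\leq r\leq2k$ and
\[
\frac1{8k^2(2e)^{2k}}\leq a^{2r}\|\xi_{j,r}\|^2\leq a^{2r}\,kL^{r+1}\,\frac{(Ck)^h}d .
\]
So $a^{2r}\geq d/(CkL)^{r+1}$. Because $2\leq r\leq2k$ and $k\leq L$, we get
$a\geq d^{1/(4k)}/(CL^{3/2})$. Now (i) follows from \eqref{eq:rhoa}.

For (ii), we use first derivatives. For $\alpha,\alpha'\in[d]$, let
\[
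Y_j(\alpha,\alpha'):=L^{-2}\sum_l
\E\bigl\langle F_j^{1/2}\partial_\alpha\Psi_l\,,\,F_j^{1/2}\partial_{\alpha'}\Psi_l\bigr\rangle .
\]
As before, the average of $\tr Y_j$ is at most $1$, and
$\|\xi_{j,1}\|^2\leq L^2\,v_j^\top Y_jv_j$. Let $\bar Y_j$ be the average over
the simplex of $j$. Because $q=d$, Lemma~\ref{lem:cert}(b) and (R) show that
$Y_j-\bar Y_j$ is a fixed linear function of $v_j$. So
$v_j^\top(Y_j-\bar Y_j)v_j$ is a cubic form in $v_j$, and its average is zero by
(I). By (R), the average of $v_j^\top\bar Y_jv_j$ is at most $1/d$. Hence
$\|\xi_{j,1}\|\leq L/\sqrt d$ for some $j$. On the other hand, Claim~1 gives
$\|\zeta_0\|^2\leq2$ and $2\langle\zeta_0,\zeta_1\rangle\leq-3$, so that
$a\|\xi_{j,1}\|=\|\zeta_1\|\geq1$. Therefore $a\geq\sqrt d/L$, and (ii) follows
from \eqref{eq:rhoa}.
\end{proof}

\section{Linear formulations}\label{sec:linear}

Finally, we show that the matrix inequalities of Theorem~\ref{thm:upper} cannot
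be replaced by linear ones. Recall that the formulation of Balas is exact with
$(n+1)d$ continuous variables, and that $\nu=(n+1)(d+1)$.

\begin{thm}\label{thm:linear}
For $d\geq3$, $n\geq1$ and $0<\varepsilon<1$, there are $n+1$ simplices in
$\R^d$ for which every linear formulation with $m$ inequalities and at most
$(1-\varepsilon)(n+1)d$ continuous variables has gap
\[
\rho\geq\frac{\varepsilon\sqrt d}{C\log\nu\,\sqrt{\log m}}\,.
\]
\end{thm}

\begin{rem}
The exponent $1/2$ is attained with $q=d$, for all polytopes. By
\cite[Lemma 3.1]{Bar14}, every compact $\mathcal S\subset\R^d$ has a subset
$\mathcal S'$ of at most $4d$ points such that
$\max_{c\in\mathcal S}|c^\top u|\leq3\sqrt d\max_{c\in\mathcal S'}|c^\top u|$
for all $u\in\R^d$. Take
$\mathcal S:=\{c:\max_\K c^\top x-\min_\K c^\top x\leq1\}$. Add to the big-M
formulation the tight upper and lower bounds for $c^\top x$ on $\K$, for each
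$c\in\mathcal S'$. Letting $u$ be the difference between a feasible $x$ and a
point of $\K$, we see that the gap is at most $3\sqrt d$.
\end{rem}

Taking $n=\lceil\exp(d^{1/4})\rceil$ and $\varepsilon=1/2$ in
Theorem~\ref{thm:linear}, and comparing with Corollary~\ref{cor:eps}, gives the
following separation.

\begin{cor}
There are disjunctions of simplices in $\R^d$ for which a semidefinite
formulation attains gap at most $2$ with $d^{O(\log d)}$ continuous variables,
while every linear formulation with gap at most $2$ and size $\exp(o(\sqrt d))$
has at least $\exp(d^{1/4})$ continuous variables, for large $d$.
\end{cor}

The simplices for Theorem~\ref{thm:linear} are random. To take a union bound, we
need to reduce all possible formulations to a short list of subspaces. We use
sampling, as in Maurey's empirical method, followed by a theorem of Batson,
Spielman and Srivastava \cite{BSS}: if $H=\sum_tu_tu_t^\top$ is positive
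definite of order $\nu$, then there are weights $\omega_t\geq0$, at most $4\nu$
of them nonzero, with $H\preceq\sum_t\omega_tu_tu_t^\top\preceq9H$.

Call a matrix \emph{admissible} if it has the form
$G=\sum_h\lambda_hp_hp_h^\top$, where the $p_h\in\R^\nu$ are probability
vectors, $\lambda_h\geq0$, and $\sum_h\lambda_hp_h$ is the all-ones vector. Such
a matrix is psd and doubly stochastic, so $0\preceq G\preceq I$.

\begin{lem}\label{lem:net}
For integers $2\leq s\leq\nu$ and $1\leq\delta\leq\nu$, there is a set of at
most $\exp(C\nu s\log\nu)$ orthogonal projectors of rank $\delta$ on $\R^\nu$
with the following property. Every admissible $G$ of rank at most $\nu-\delta$
satisfies $\Pi G\Pi\preceq\frac9{s-1}I$ for some $\Pi$ in the set.
\end{lem}

\begin{proof}
Call $u\in\mathbb Z_+^\nu$ a \emph{count vector} if its entries sum to $s$.
There are at most $\nu^s$ of them, and they satisfy $s\leq\|u\|^2\leq s^2$. If
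$u$ counts $s$ independent draws from $p_h$, then
$\E\,uu^\top=s(s-1)p_hp_h^\top+s\diag(p_h)$. Therefore
\[
H:=(s-1)G+I
\]
is a nonnegative combination of matrices $uu^\top$, where $u$ ranges over count
vectors. By \cite{BSS}, there are count vectors $u_t$ and weights
$\omega_t\geq0$ with $H\preceq\sum_{t=1}^{4\nu}\omega_tu_tu_t^\top\preceq9H$.
Because $H\preceq sI$, each $\omega_t$ is at most $9$. Round each $\omega_t$ up
to a multiple of $1/(4\nu s^2)$. This adds a psd matrix of trace at most $1$, so
the resulting matrix $H'$ satisfies $H\preceq H'\preceq10H$. Over all $G$, there
are at most $(\nu^s(36\nu s^2+1))^{4\nu}\leq\exp(C\nu s\log\nu)$ possible
matrices $H'$.

For each possible $H'$, put into our set one rank-$\delta$ projector $\Pi$ with
$\Pi H'\Pi\preceq10\Pi$, if there is one. There is one when $H'$ arises from a
$G$ of rank at most $\nu-\delta$, because $H$ is the identity on $\ker G$. For
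the chosen $\Pi$, we have
$(s-1)\Pi G\Pi+\Pi=\Pi H\Pi\preceq\Pi H'\Pi\preceq10\Pi$.
\end{proof}

\begin{proof}[Proof {[of Theorem \ref{thm:linear}]}]
Let $\delta:=\lceil\varepsilon(n+1)d\rceil\geq\varepsilon\nu/2$ and
$s:=\lfloor\varepsilon d/(C_0\log\nu)\rfloor$, where $C_0$ is a large absolute
constant. If $s<2$, the statement follows from $\rho\geq1$ and $m\geq2$. So we
assume that $s\geq2$. For large $C_0$, the set in Lemma~\ref{lem:net} has at
most $e^{\delta d/32}$ members.

Let $V$ be a $\nu\times d$ matrix of independent Gaussians with mean $0$ and
variance $1/d$, and let $v_j^\top$ be its rows. Almost surely, consecutive groups
of $d+1$ rows span full-dimensional simplices. For each $\Pi$ in the set,
$d\|\Pi V\|^2$ is chi-squared with $\delta d$ degrees of freedom, so
$\Pr(\|\Pi V\|^2<\delta/2)\leq e^{-\delta d/16}$. Also,
$\Pr(\|v_j\|>2)\leq e^{-d/2}$. Because $d\geq2C_0\log\nu$, we have
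$e^{-\delta d/32}+\nu e^{-d/2}<1$. So we can fix $V$ with
\begin{equation}\label{eq:random}
\|\Pi V\|^2\geq\delta/2\ \text{ for all $\Pi$ in the set},\qquad
\|v_j\|\leq2\ \text{ for all } j.
\end{equation}

Consider a linear formulation as in the statement, with finite gap, and apply
Lemma~\ref{lem:cert}. Let $\Phi$ be the nonnegative matrix whose $j$-th row is
the diagonal of $F_j$. Its columns sum to $\nu$, and its rank is at most
$q+n+1\leq\nu-\delta$. Let $u(g)\geq0$ be the diagonal of $U(g,2\rho\|g\|_*)$.
Then
\begin{equation}\label{eq:linear}
(\Phi u(g))_j=2\rho\|g\|_*-v_j^\top g,\quad\text{for all } j.
\end{equation}
Averaging over $j$ gives $\sum_hu_h(g)\leq3\rho\|g\|_*$.

Let $\pi_h:=\E\,u_h(g)$, $b_h:=\E[u_h(g)\,g]$, and $\eta:=2\rho\,\E\|g\|_*$. We
discard the columns $h$ with $\pi_h=0$, and we let $B$ be the matrix with rows
$b_h^\top$. Take the expectation of \eqref{eq:linear}, first as it stands, and
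then after multiplying by $g$. Because $\|g\|_*$ is an even function, we obtain
\[
(\Phi\pi)_j=\eta\ \text{ for all } j,\qquad\Phi B=-V .
\]
The first equation shows that $G:=\Phi\diag(\pi)\Phi^\top/(\nu\eta)$ is
admissible, with $p_h$ the $h$-th column of $\Phi/\nu$ and
$\lambda_h=\nu\pi_h/\eta$. Its rank is at most $\nu-\delta$. Let $\Pi$ be the
projector that Lemma~\ref{lem:net} provides.

Next, we bound $B$. Choose unit vectors $o_h$ with $o_h^\top b_h=\|b_h\|$. By
the Cauchy--Schwarz inequality,
$\|b_h\|^2\leq\pi_h\,\E[u_h(g)(o_h^\top g)^2]$. The standard moment bounds for a
maximum of Gaussians give $\E\|g\|_*^2\leq C\log\nu$ and
$\E\max_h(o_h^\top g)^4\leq C\log^2m$. Therefore $\eta\leq C\rho\sqrt{\log\nu}$,
and
\[
\sum_h\frac{\|b_h\|^2}{\pi_h}
\leq3\rho\,\E\Bigl[\|g\|_*\max_h(o_h^\top g)^2\Bigr]
\leq C\rho\sqrt{\log\nu}\,\log m .
\]
Finally, write
$\Pi V=-\bigl(\Pi\Phi\diag(\pi)^{1/2}\bigr)\bigl(\diag(\pi)^{-1/2}B\bigr)$. The
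squared operator norm of the first factor is
$\nu\eta\,\lambda_{\max}(\Pi G\Pi)$. So, by \eqref{eq:random},
\[
\frac{\varepsilon\nu}4\leq\|\Pi V\|^2
\leq\frac{9\nu\eta}{s-1}\sum_h\frac{\|b_h\|^2}{\pi_h}
\leq\frac{C\nu\rho^2\log\nu\,\log m}s .
\]
The result follows, because $s\geq\varepsilon d/(2C_0\log\nu)$.
\end{proof}

\section{Outlook}\label{sec:outlook}

Theorem~\ref{thm:upper} is useful when the polytopes have few vertices. We do
not know whether gap $d^{\varepsilon}$ is possible, at polynomial size and with
$d^{O_\varepsilon(1)}$ continuous variables, for polytopes that merely have few
facets. Parallelotopes in arbitrary position are the first case to decide.

Our lower bounds apply in particular to formulations of $\D$, but our upper
bound concerns its projection $\K$. To approximate $\D$ itself, one would have
to approximate the Minkowski sum $\sum_iz_i\Po_i$ for every fractional $z$. It
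would be interesting to know whether this can be done without copies.

Finally, we have determined the best exponent of the gap when the number of
continuous variables is $d$ or an even power of $d$. The intermediate powers
remain open. On the practical side, the case $k=1$ adds only the quadratic
monomials and two matrix inequalities, and it deserves a computational trial on
models in which $n$ is much larger than $d$.

\end{document}
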